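\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\theoremstyle{definition}
\newtheorem{assum}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}
\title{Accelerated Proximal Gradient Rates for Hidden\\
Total Variation and Other Sparse Regularizers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the minimization of $F=f+g$ over a convex set when only subgradients
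of the sum $F$ are available. Here $f$ is any convex function with
$L$-Lipschitz gradient, and $g(x)=\sum_a\psi_a(\inner{a}{x})$, where both the
convex functions $\psi_a$ and the sparse, small integer vectors $a$ are
unknown. Total variation on an unknown graph of bounded degree is an example.
We give a randomized algorithm that reaches accuracy $\epsilon$ from distance
$R$ with $\widetilde{\mathcal O}(1+\sqrt{LR^2/\epsilon})$ subgradients, where
the dimension and the size of $g$ appear only in logarithms. Up to these
logarithms, this is the optimal rate of the accelerated proximal gradient
algorithm, which is given both $\nabla f$ and the proximal map of $g$. The
algorithm learns a Bregman distance from random probes and uses it to evaluate
proximal point steps. We also show that sparsity alone is not enough: sums of
arbitrary convex terms in five variables can require polynomially many
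subgradients, even when $f=0$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Many models in imaging and statistics add a smooth loss to a non-smooth
regularizer that couples a few variables at a time. Consider the problem
\[
\textbf{(P)}\qquad \min_{x\in C}\ \{F(x):=f(x)+g(x)\},
\]
where $C\subset\RR^n$ is closed and convex, $f$ and $g$ are convex, and
$\nabla f$ is $L$-Lipschitz. The proximal gradient algorithm takes the step
\[
\text{(PGA)}\qquad x_{k+1}=\argmin_{x\in C}\Big\{g(x)+\inner{\nabla f(x_k)}{x}
+\frac1{2\gamma}\|x-x_k\|^2\Big\}.
\]
Started at distance $R$ from a solution, its accelerated form reaches accuracy
$\epsilon$ in $\mathcal O(\sqrt{LR^2/\epsilon})$ steps, whatever $g$ may be
\cite{BT,Nes}. This guarantee requires the splitting of $F$, together with an
exact description of $g$.

Zhou, Liang and Shen \cite{ZLS} observed that PGA is a proximal point algorithm
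(PPA) for $F$ with a Bregman distance:
\begin{equation}\label{eq:zls}
x_{k+1}=\argmin_{x\in C}\{F(x)+D_\ell(x,x_k)\},\qquad
\ell=\tfrac1{2\gamma}\|\cdot\|^2-f .
\end{equation}
In this form the splitting only selects the distance. If $F$ is differentiable
at $x_k$, their computation, read backwards, also gives
\begin{equation}\label{eq:mirror}
x_{k+1}=\argmin_{x\in C}\{\inner{\nabla F(x_k)}{x}+D_{F+\ell}(x,x_k)\},\qquad
F+\ell=g+\tfrac1{2\gamma}\|\cdot\|^2 .
\end{equation}
Now the regularizer is part of the kernel. An error in a regularizer moves the
solution, whereas an error in a kernel need only slow the algorithm down. This
suggests a question. \emph{Can one learn enough about the kernel from
subgradients of $F$ to keep the accelerated rate, without ever being told $f$
or $g$?}

For arbitrary $g$ the answer is negative \cite{NY}. The general guarantees that
use only subgradients of $F$ are
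$\mathcal O(\sqrt{LR^2/\epsilon}+\mathrm{Lip}(g)^2R^2/\epsilon^2)$ calls
\cite{Lan}, and $\widetilde{\mathcal O}(n)$ calls for cutting plane methods
\cite{NY}. Several methods exploit unknown non-smooth structure near a solution
\cite{MS,HL,DJ}. The closest global results concern functions with unknown
smooth pieces: \cite{ZS} proves linear convergence under quadratic growth, with
bounds that grow with the number of pieces, and \cite{LZ} studies acceleration
in that model. However, total variation on a path already has $2^{n-1}$ pieces.
For a known decomposition into terms of bounded dimension, \cite{Dong} needs a
nearly linear number of sequential calls to the individual terms. To our
knowledge, no published method attains the accelerated rate from subgradients
of a smooth function plus a hidden total variation term.

This paper makes two contributions. First, we answer the question affirmatively
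for every regularizer $g(x)=\sum_a\psi_a(\inner ax)$ in which the integer
vectors $a$ have bounded $\ell_1$ norm and each variable occurs in a bounded
number of terms. Neither the vectors nor the convex functions $\psi_a$ are
known, $f$ may couple all the variables, and $C$ is arbitrary. We prove that
\[
\widetilde{\mathcal O}\big(1+\sqrt{LR^2/\epsilon}\big)
\]
subgradients suffice (Theorem~\ref{thm:main}), where $\widetilde{\mathcal O}$
hides logarithmic factors. When $f=0$ the number of calls is polylogarithmic.
Second, we show that the conclusion fails if the terms are arbitrary convex
functions of five variables (Theorem~\ref{thm:lower}). The same construction
shows that the problem of \cite{Dong} cannot be solved in polylogarithmically
many rounds with one call per term in each round.

The proofs build on several known ideas. Perturbing many variables at once is
standard in the estimation of sparse Jacobians \cite{CPR}. Isolating one ridge
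function modulo polynomials by finite differences is classical \cite{DS,Pin},
and our comparison of scales follows the proof of Marchaud's inequality
\cite{DL}. Coarse models are refined iteratively, for explicitly given
objectives, in \cite{HS,AKPS}. Our outer loop is the accelerated PPA of
\cite{Gul}, and our lower bound hides a chain in the manner of \cite{Nem}. The
main new step is Theorem~\ref{thm:compare}. It says that any sparse regularizer
that fits a polylogarithmic number of random probes is a good kernel, although
it may be far from $g$.

Section~\ref{sec:learn} constructs the Bregman distance and proves this
comparison. Section~\ref{sec:ppa} presents the algorithm and its rate.
Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:end}
records what remains open.

\section{Learning a Bregman Distance from Subgradients}\label{sec:learn}

\subsection{Preliminaries on Sparse Regularizers}

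The norm $\|\cdot\|$ is Euclidean. For a convex function $\varphi$ that is
differentiable at $y$, we write
$D_\varphi(x,y)=\varphi(x)-\varphi(y)-\inner{\nabla\varphi(y)}{x-y}$. We do not
require strict convexity.

\begin{definition}[Sparse regularizers $\cG$]\label{def:G}
Fix integers $p,\Delta\ge1$ and a number $G>0$. A set
$\cA\subset\ZZ^n\setminus\{0\}$ is \emph{admissible} if
\begin{enumerate}
\item[(a)] $\|a\|_1\le p$ for every $a\in\cA$;
\item[(b)] every index lies in the support of at most $\Delta$ members of $\cA$;
\item[(c)] each $a\in\cA$ has entries with greatest common divisor one, and its
first nonzero entry is positive.
\end{enumerate}
The class $\cG$ consists of the functions $g(x)=\sum_{a\in\cA}\psi_a(\inner ax)$
with $\cA$ admissible and each $\psi_a:\RR\to\RR$ convex and $G$-Lipschitz.
\end{definition}

Condition (c) is a normalization. It can be arranged by merging parallel terms,
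which multiplies $G$ by at most $p\Delta$. It ensures that distinct vectors,
even from different admissible sets, are not parallel.

\begin{example}[Total variation]\label{ex:tv}
For a graph of degree less than $\Delta$, the class with $p=2$ contains
$\sum_i\psi_i(x_i)+\sum_{ij}\psi_{ij}(x_i-x_j)$. This covers weighted
anisotropic total variation and the fused Lasso.
\end{example}

\begin{example}[Higher-order penalties]
The class contains the trend filtering penalty
$\sum_iw_i|x_{i-1}-2x_i+x_{i+1}|$. It also contains the exact penalty
$G\sum_a(\inner ax-b_a)_+$ of sparse linear inequalities with small integer
coefficients and arbitrary real right-hand sides.
\end{example}

\begin{example}[Poisson deconvolution]
For a blur with a fixed integer stencil, the Poisson negative log-likelihood
belongs to $\cG$ once the logarithm is continued by its tangent below a small
threshold. With an $\ell_1$ or total variation penalty, one can take $f=0$.
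\end{example}

\begin{assum}\label{assum}
In problem \textbf{(P)}:
\begin{enumerate}
\item $g\in\cG$, and $f:\RR^n\to\RR$ is convex with $L$-Lipschitz gradient.
\item The point $x_0\in C$ satisfies $\|\nabla f(x_0)\|\le G$, and
$\|x_0-x^*\|\le R$ for some minimizer $x^*$. We put $F^*=F(x^*)$.
\item The algorithm knows $C,x_0,p,\Delta,L,G,R$. Its only access to $F$ is an
oracle that returns an arbitrary element of $\partial F(x)$ at any $x\in\RR^n$.
\end{enumerate}
\end{assum}

We intersect $C$ with the ball of radius $R$ about $x_0$, and we assume $L>0$.
Neither change loses generality. Until the end of Section~\ref{sec:ppa}, the
constants $K,K_1,K_2,\dots$ and those implicit in $\lesssim$ depend only on $p$
and $\Delta$. The value of $K$ may change between occurrences.

\subsection{Fitting a Kernel to Random Probes}

Put $m=2\Delta$. By equivalence of norms on polynomials modulo constants, there
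is $c_m\ge2$ such that every polynomial $P$ of degree less than $m$ satisfies
\begin{equation}\label{eq:cm}
\max_{[0,1]}|P'|\le c_m\max_{0\le k\le m}
\Big|P\Big(\frac14+\frac k{4m}\Big)-P\Big(\frac14\Big)\Big| .
\end{equation}
Let $M$ be the least positive multiple of $4pm$ with $\eta:=c_m/M\le1/240$, and
set
\[
W=M+pm,\qquad Z=[-W,W]\cap\tfrac1{(p^2)!}\ZZ .
\]
Fix a Lipschitz staircase $\phi:\RR\to[-W,W]$ that takes each value in $Z$ on an
interval of positive length. A \emph{probe direction} is a vector with entries
$\phi(\zeta_1),\dots,\phi(\zeta_n)$, where the $\zeta_j$ are independent
standard Gaussians. The flat parts of $\phi$ make local patterns repeat exactly.
Its Lipschitz continuity makes the contribution of $f$ concentrate.

For an integer $H\ge\log_2(2n)$, define
\[
\cS=\{2^{-k}R:0\le k\le H\},\qquad s_0=2^{-H}R,\qquad N=K_1H,\qquad
\tau=K_2L\sqrt H .
\]

\begin{algo}[\textsc{Fit}$(y)$]
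Draw independent probe directions $\xi^1,\dots,\xi^N$. Call the oracle at
$y+s\xi^l$ for all $s\in\cS$ and $l\le N$, and denote the answers by $F'_{s,l}$.
Return any differentiable $\hat g\in\cG$ for which there are vectors
$\hat b_s\in\RR^n$ with
\begin{equation}\label{eq:fit}
\|F'_{s,l}-\nabla\hat g(y+s\xi^l)-\hat b_s\|_\infty\le\tau s
\qquad\text{for all }s,l .
\end{equation}
If there is no such function, return $\hat g=0$.
\end{algo}

Write $\hat g(x)=\sum_{a\in\hat\cA}\hat\psi_a(\inner ax)$. From now on, sums over
$a$ run over $\cA\cup\hat\cA$, and missing terms are zero. Each index lies in the
support of at most $m$ of these vectors. Let $Q_i$ be the union of the supports
that contain $i$. Then $|Q_i|\le pm$, and $j\in Q_i$ if and only if $i\in Q_j$.
Using right derivatives, define
\[
u_a(t)=\psi_a'(\inner ay+t)-\psi_a'(\inner ay),\qquad
\hat u_a(t)=\hat\psi_a'(\inner ay+t)-\hat\psi_a'(\inner ay),\qquad
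\rho_a=u_a-\hat u_a .
\]
The functions $u_a$ and $\hat u_a$ are nondecreasing, vanish at $0$, and take
values in $[-2G,2G]$.

\begin{lemma}\label{lem:probe}
Let $y$ have a density and be independent of the probe directions. For suitable
$K_1,K_2$, the following holds with probability at least $1-2^{-H}$. Every
$\psi_a$ is differentiable at $\inner ay$, and
\begin{equation}\label{eq:lattice}
\Big|\sum_a a_i\,\rho_a(s\inner az)\Big|\le4\tau s
\qquad\text{for all } i\le n,\ s\in\cS,\ z\in Z^n .
\end{equation}
\end{lemma}

\begin{proof}
Each $\psi_a$ has at most countably many kinks. Almost surely, therefore, all
terms of $g$ are differentiable at $y$ and at all the probes.

Call the probe directions \emph{complete} if, for every set $Q$ of at most $pm$
indices and every $z\in Z^Q$, some $\xi^l$ agrees with $z$ on $Q$. There are at
most $Kn^{pm}$ pairs $(Q,z)$. A probe direction realizes a given pair with
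probability at least $1/K$. For large $K_1$, completeness thus fails with
probability at most $Kn^{pm}e^{-N/K}\le2^{-H-1}$.

A $\kappa$-Lipschitz function of a standard Gaussian vector deviates from its
mean by more than $t$ with probability at most $2e^{-t^2/(2\kappa^2)}$
\cite[Theorem 5.6]{BLM}. Condition on $y$ and put
$b_s=\mathbb E\nabla f(y+s\xi^1)$. The number $\partial_if(y+s\xi^l)$ is an
$Ls\,\mathrm{Lip}(\phi)$-Lipschitz function of the underlying Gaussian vector.
For large $K_2$, a union bound over the $n(H+1)N$ triples $(i,s,l)$ gives
\begin{equation}\label{eq:conc}
\|\nabla f(y+s\xi^l)-b_s\|_\infty\le\tau s\qquad\text{for all }s,l,
\end{equation}
except with probability $2^{-H-1}$.

Suppose that all these events hold. Replace each $\psi_a'$ by its piecewise
linear interpolant at the probed arguments, extended by constants. This gives a
differentiable member of $\cG$ that satisfies \eqref{eq:fit} with
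$\hat b_s=b_s$. Hence the returned $\hat g$ satisfies \eqref{eq:fit}, and by
\eqref{eq:conc},
\[
\|\nabla(g-\hat g)(y+s\xi^l)-(\hat b_s-b_s)\|_\infty\le2\tau s .
\]
The $i$-th entry of this gradient depends only on the entries of $\xi^l$ in
$Q_i$. Choose one direction that equals $z$ on $Q_i$ and one that vanishes on
$Q_i$. Subtracting the two entries gives \eqref{eq:lattice}. Completeness covers
all sets $Q$, so the dependence of $Q_i$ on the data is harmless.
\end{proof}

\subsection{Comparing $D_{\hat g}$ with $D_g$}

Inequality \eqref{eq:lattice} does not make the individual $\rho_a$ small. For
instance, $(x_1+x_2)^2+(x_1-x_2)^2$ and $2x_1^2+2x_2^2$ are the same function.
The next lemma shows that polynomial identities of this kind are the only
ambiguity on the grid
\[
\cT=\{js:\ j\in\ZZ,\ |j|\le M,\ s\in\cS\}.
\]

\begin{lemma}\label{lem:poly}
Suppose that \eqref{eq:lattice} holds. There are polynomials $P_a$ of degree less
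than $m$ such that
\begin{equation}\label{eq:grid}
|\rho_a(t)-P_a(t)|\lesssim\tau H|t|\qquad(t\in\cT),
\end{equation}
and such that $\Pi(d):=\sum_a\int_0^{\inner ad}P_a$ satisfies
\begin{equation}\label{eq:Pi}
\|\nabla\Pi(d)\|\lesssim\tau\|d\|\qquad(\|d\|\le R).
\end{equation}
\end{lemma}

\begin{proof}
\emph{One scale.} Fix $a$, an index $i$ with $a_i\ne0$, and $s\in\cS$. Let
$a'\ne a$ be another vector with $a_i'\ne0$. As $a$ and $a'$ are not parallel,
some minor $a_ja_k'-a_ka_j'$ is a nonzero integer, of modulus at most $p^2$. The
vector
\[
\nu=\frac{a_k'e_j-a_j'e_k}{a_ja_k'-a_ka_j'}
\]
satisfies $\inner a\nu=1$, $\inner{a'}\nu=0$ and $\|\nu\|_\infty\le p$. Take one
such vector for each $a'$, and add copies of $\nu_0=e_i/a_i$ to obtain a list
$\nu_1,\dots,\nu_m$. For integers $|j|\le M$, all the points
$j\nu_0+\sum_{k\in S}\nu_k$ with $S\subset\{1,\dots,m\}$ lie in $Z^n$.

Take forward differences in $z$, along $\nu_1,\dots,\nu_m$ and based at
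$j\nu_0$, of the sum in \eqref{eq:lattice}. Every term with $a'\ne a$
disappears. Since $|a_i|\ge1$, the $m$-th difference of the sequence
$j\mapsto\rho_a(js)$ has modulus at most $2^m\cdot4\tau s$ for $|j|\le M$.
Subtract the polynomial that interpolates this sequence at $j=-M,\dots,-M+m-1$,
and sum $m$ times. The remainder is $\lesssim\tau s$ for $|j|\le M$. As
$\rho_a(0)=0$, we may also remove the constant term of the polynomial. We obtain
$P_{a,s}$, of degree less than $m$, with
\begin{equation}\label{eq:onescale}
P_{a,s}(0)=0,\qquad|\rho_a(js)-P_{a,s}(js)|\lesssim\tau s\quad(|j|\le M).
\end{equation}

\emph{All scales.} Set $P_a=P_{a,R}$. If $s,2s\in\cS$, then
$|P_{a,s}-P_{a,2s}|\lesssim\tau s$ at the points $2s,4s,\dots,2ms$. The
coefficient of $t^k$ in this difference is therefore $\lesssim\tau s^{1-k}$ in
modulus, and there is no constant term. Hence
$|P_{a,s}(t)-P_{a,2s}(t)|\lesssim\tau|t|$ for $|t|\le Ms$. Summing over the
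scales $s,2s,\dots,R/2$ and using \eqref{eq:onescale} proves \eqref{eq:grid}.

\emph{Cancellation.} The function
$z\mapsto\partial_i\Pi(Rz)=\sum_aa_iP_a(R\inner az)$ is a polynomial of degree
less than $m$ in the variables indexed by $Q_i$, and it vanishes at $0$. For
$z\in\{0,\dots,m\}^n$, each $\inner az$ is an integer of modulus at most $M$. By
\eqref{eq:lattice} and \eqref{eq:onescale} with $s=R$, the polynomial is
$\lesssim\tau R$ in modulus at these points. They determine it, so its
coefficients obey the same bound. Thus
$|\partial_i\Pi(d)|\lesssim\tau\|d_{Q_i}\|$ for $\|d\|\le R$. Each index lies in
at most $pm$ of the sets $Q_i$, so squaring and summing gives \eqref{eq:Pi}.
\end{proof}

Between grid points we rely on monotonicity. For a function $u$ of one variable,
put
\[
B_u(t)=tu(t)-\int_0^tu=\int_0^t\big(u(t)-u(x)\big)\,dx .
\]
This expression is linear in $u$. If $u$ is nondecreasing, then $B_u\ge0$, and
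$B_u(t)$ is nondecreasing as $t$ moves away from $0$. In that case, for $t>0$ and
$0<\alpha<\alpha'$,
\begin{align}
t\big(u(\alpha't)-u(\alpha t)\big)&\le B_u(\alpha't)/\alpha,\label{eq:B1}\\
\int_0^t\big(u(\alpha'x)-u(\alpha x)\big)\,dx
=\int_\alpha^{\alpha'}\frac{B_u(\gamma t)}{\gamma^2}\,d\gamma
&\le\Big(\frac1\alpha-\frac1{\alpha'}\Big)B_u(\alpha't).\label{eq:B2}
\end{align}
For \eqref{eq:B1}, restrict the integral defining $B_u(\alpha't)$ to
$[0,\alpha t]$. For \eqref{eq:B2}, differentiate $\gamma^{-1}\int_0^{\gamma t}u$
with respect to $\gamma$.

\begin{lemma}\label{lem:1d}
Let $u,\hat u:\RR\to[-2G,2G]$ be nondecreasing, and let $P$ be a polynomial of
degree less than $m$. Suppose that $r=u-\hat u-P$ satisfies $|r(t)|\le\sigma|t|$
on $\cT$. Put $e(t)=4\sigma t^2+Ks_0(G+\sigma s_0)$. Then, for $|t|\le MR$,
\begin{align}
\Big|\int_0^tr\Big|&\le3\eta B_u(t)+6\eta B_{\hat u}(2t)+e(t),\label{eq:int}\\
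|t\,r(t)|&\le4\eta B_u(t)+2B_{\hat u}(2t)+e(t).\label{eq:point}
\end{align}
\end{lemma}

\begin{proof}
Replacing $u(t)$ by $-u(-t)$, and likewise for $\hat u$ and $P$, we may assume
$t\ge0$.

The values of $P$ at $0,s_0,\dots,Ms_0$ are $\lesssim G+\sigma s_0$ in modulus.
Hence $|P|$ and $|r|$ are $\lesssim G+\sigma s_0$ on $[0,Ms_0]$. The second term
of $e$ therefore bounds the integral of $|r|$ over this interval, and it bounds
$|t\,r(t)|$ there.

Now let $t\ge Ms_0$. Choose $s\in\cS$ with $Ms/2\le t\le Ms$, and consecutive
multiples $t^-,t^+$ of $s$ in $[Ms/2,Ms]$ with $t^-\le t\le t^+$. Then
$s\le2t/M\le\eta t$. By monotonicity,
\[
u(t^-)-\hat u(t^+)\le u(t)-\hat u(t)\le u(t^+)-\hat u(t^-).
\]
Since $|r(t^\pm)|\le2\sigma t$, it follows that
\[
|r(t)|\le\hat u(t^+)-\hat u(t^-)+s\max_{[0,Ms]}|P'|+2\sigma t .
\]
The points $t_k=Ms(\frac14+\frac k{4m})$, $0\le k\le m$, lie in
$\cT\cap[t/4,t]$. So \eqref{eq:cm} gives
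\[
s\max_{[0,Ms]}|P'|\le\eta\max_k|P(t_k)-P(t_0)|
\le\eta\big[(u+\hat u)(t)-(u+\hat u)(t/4)+2\sigma t\big].
\]
Combining the last two displays,
\[
|r(t)|\le\big[\hat u((1+\eta)t)-\hat u((1-\eta)t)\big]
+\eta\big[(u+\hat u)(t)-(u+\hat u)(t/4)\big]+4\sigma t .
\]
The right side is nonnegative for all $t\ge0$. Integrating it and applying
\eqref{eq:B2} gives \eqref{eq:int}, because $2\eta/(1-\eta^2)\le3\eta$.
Multiplying it by $t$ and applying \eqref{eq:B1} gives \eqref{eq:point}, because
$1/(1-\eta)+4\eta\le2$.
\end{proof}

We measure the curvature of a convex function $\varphi$ along a step $d$ from $y$
by
\[
J_\varphi(d)=\varphi(y)-2\varphi(y+d/2)+\varphi(y+d)\ge0 .
\]

\begin{thm}\label{thm:compare}
On the event of Lemma~\ref{lem:probe}, every $d$ with $\|d\|\le4R$ satisfies
\[
\big|D_g(y+\tfrac d4,y)-D_{\hat g}(y+\tfrac d4,y)\big|
\le\tfrac18\min\{J_g(d),J_{\hat g}(d)\}+K_3\tau H\|d\|^2+\delta_0,
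\]
where $\delta_0=K_3ns_0(G+\tau Hs_0)$.
\end{thm}

\begin{proof}
Put $d'=d/4$, $t_a=\inner a{d'}$ and $r_a=u_a-\hat u_a-P_a$, and let
\[
X=\sum_aB_{u_a}(t_a),\qquad Y=\sum_aB_{\hat u_a}(2t_a),\qquad
E=\tau H\|d\|^2+ns_0(G+\tau Hs_0).
\]
By \eqref{eq:grid}, Lemma~\ref{lem:1d} applies to each $r_a$ with
$\sigma=K\tau H$. There are at most $mn$ vectors $a$, and
$\sum_at_a^2\le mp^2\|d'\|^2$. Hence $\sum_ae(t_a)\lesssim E$. By \eqref{eq:Pi},
both $\Pi(d')$ and
\[
\sum_aB_{P_a}(t_a)=\inner{\nabla\Pi(d')}{d'}-\Pi(d')
\]
are $\lesssim E$ in modulus.

We first bound $X$ by $Y$. Sum the identity
$B_{u_a}=B_{\hat u_a}+B_{P_a}+B_{r_a}$ at the points $t_a$, and bound $B_{r_a}$
by \eqref{eq:int} and \eqref{eq:point}. This gives $X\le Y+7\eta X+3Y+KE$, and so
$X\le8Y+KE$. Next,
\[
D_g(y+d',y)-D_{\hat g}(y+d',y)=\Pi(d')+\sum_a\int_0^{t_a}r_a .
\]
By \eqref{eq:int}, the modulus of this quantity is at most
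\[
3\eta X+6\eta Y+KE\le30\eta Y+KE\le Y/8+KE .
\]
Let $U_a(t)=\int_0^t\hat u_a$. Convexity gives
$2t\,\hat u_a(2t)\le U_a(4t)-U_a(2t)$, and therefore
\[
Y\le\sum_a\big(U_a(4t_a)-2U_a(2t_a)\big)=J_{\hat g}(d).
\]
This proves the bound with $J_{\hat g}$. Exchanging $u_a$ with $\hat u_a$ and
replacing $P_a$ by $-P_a$ proves it with $J_g$.
\end{proof}

The minimum in Theorem~\ref{thm:compare} is what makes the result useful. Either
curvature may be very large along a given step, for example when the step
crosses a heavily weighted kink. However, $J_g$ is controlled along the best step
for the true problem, and $J_{\hat g}$ is controlled along the best step for the
fitted one.

\section{PPA with a Learned Bregman Distance}\label{sec:ppa}

Set $\lambda=L+32K_3\tau H$, so that $\lambda\lesssim LH^{3/2}$. We run an
accelerated PPA with parameter $\lambda$. Each proximal subproblem is solved by
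damped steps of the form \eqref{eq:mirror}, with $\hat g$ in place of $g$.

\begin{algo}[PPA with a learned distance]\label{alg:main}
Set $z_0=x_0$. For $k=0,\dots,T-1$:
\begin{enumerate}
\item Put $\theta_k=2/(k+2)$ and $w=(1-\theta_k)x_k+\theta_kz_k$. Let $x$ be the
projection of $w$ onto $C$.
\item Repeat the following $64H$ times. Draw $y$ uniformly from the ball of
radius $s_0$ about $x$, call the oracle at $y$, and let
$\hat g=\textsc{Fit}(y)$. Compute
\begin{equation}\label{eq:step}
\hat d=\argmin_{d\in C-x}\Big\{\inner{\nabla F(y)}d+D_{\hat g}(y+d,y)
+\frac\lambda2\|x+d-w\|^2\Big\},
\end{equation}
and replace $x$ by $x+\hat d/4$.
\item Put $x_{k+1}=x$ and $z_{k+1}=x_k+(x_{k+1}-x_k)/\theta_k$.
\end{enumerate}
\end{algo}

\begin{lemma}\label{lem:inner}
Let $\Phi=F+\frac\lambda2\|\cdot-w\|^2$. If the event of Lemma~\ref{lem:probe}
holds at every call of \textsc{Fit} in iteration $k$, then
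\[
\Phi(x_{k+1})-\min_C\Phi\le\delta:=K2^{-H}n(GR+\lambda R^2).
\]
\end{lemma}

\begin{proof}
Consider one inner step. Let $\hat\Psi(d)$ be the objective in \eqref{eq:step}
minus its value at $d=0$, and let
\[
\Psi(d)=F(y+d)-F(y)+\tfrac\lambda2\|x+d-w\|^2-\tfrac\lambda2\|x-w\|^2 .
\]
Both functions are convex and vanish at $0$, and
$\Psi(d)-\hat\Psi(d)=(D_f+D_g-D_{\hat g})(y+d,y)$. Moreover,
\[
\Psi(d)-2\Psi(d/2)\ge J_g(d)+\tfrac\lambda4\|d\|^2,\qquad
\hat\Psi(d)-2\hat\Psi(d/2)=J_{\hat g}(d)+\tfrac\lambda4\|d\|^2 .
\]
Since $0\le D_f(y+d/4,y)\le L\|d\|^2/32$, Theorem~\ref{thm:compare} and the
choice of $\lambda$ give, for $d\in C-x$,
\begin{equation}\label{eq:models}
|\Psi(d/4)-\hat\Psi(d/4)|\le
\tfrac18\min\big\{\Psi(d)-2\Psi(d/2),\ \hat\Psi(d)-2\hat\Psi(d/2)\big\}+\delta_0 .
\end{equation}

Let $d^*$ minimize $\Psi$ on $C-x$, and put $\Gamma=-\Psi(d^*)$ and
$\hat\Gamma=-\hat\Psi(\hat d)$. Optimality gives
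$\Psi(d^*)-2\Psi(d^*/2)\le\Gamma$, and convexity gives $\Psi(d^*/4)\le-\Gamma/4$.
The same statements hold for $\hat\Psi$, $\hat d$ and $\hat\Gamma$. Applying
\eqref{eq:models} at $d^*$ and then at $\hat d$, we obtain
\[
\hat\Gamma\ge-\hat\Psi(d^*/4)\ge\frac\Gamma8-\delta_0,\qquad
\Psi(\hat d/4)\le-\frac{\hat\Gamma}8+\delta_0\le-\frac\Gamma{64}+2\delta_0 .
\]

On the ball of radius $2R$ about $x_0$, the function $F$ is Lipschitz with
constant $\Lambda=G+2LR+p\Delta G\sqrt n$. For $d\in C-x$, the numbers $\Psi(d)$
and $\Phi(x+d)-\Phi(x)$ thus differ by at most $2\Lambda s_0$. Consequently,
\[
\Phi(x+\hat d/4)-\min_C\Phi\le\frac{63}{64}\Big(\Phi(x)-\min_C\Phi\Big)
+2\delta_0+3\Lambda s_0 .
\]
The initial point minimizes the quadratic part of $\Phi$ on $C$, so its gap is at
most $2\Lambda R$. After $64H$ steps the gap is at most
$2\Lambda Re^{-H}+64(2\delta_0+3\Lambda s_0)\le\delta$.
\end{proof}

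\begin{thm}\label{thm:main}
Let Assumption~\ref{assum} hold, let $\epsilon>0$ and $0<\beta\le1/2$, and put
\[
\chi=\log\Big(\frac n\beta\Big(2+\frac{GR+LR^2}\epsilon\Big)\Big).
\]
Run Algorithm~\ref{alg:main} with $H=\lceil K_4\chi\rceil$ and
$T=\lceil2R\sqrt{\lambda/\epsilon}\,\rceil$. Then $x_T\in C$, and
$F(x_T)-F^*\le\epsilon$ with probability at least $1-\beta$. The number of oracle
calls is at most
\[
K\chi^3\Big(1+\chi^{3/4}\sqrt{LR^2/\epsilon}\Big).
\]
\end{thm}

\begin{proof}
Every call of \textsc{Fit} uses fresh randomness, so Lemma~\ref{lem:probe}
applies conditionally on the past. All the calls succeed except with probability
$64HT2^{-H}$. Assume that they do.

Let $\bar x$ minimize $\Phi$ on $C$ in iteration $k$. Strong convexity and
Lemma~\ref{lem:inner} give $\|x_{k+1}-\bar x\|\le\sqrt{2\delta/\lambda}$. Since
$C$ has diameter at most $2R$, every $v\in C$ satisfies
\[
\Phi(v)\ge\Phi(\bar x)+\tfrac\lambda2\|v-\bar x\|^2
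\ge\Phi(x_{k+1})+\tfrac\lambda2\|v-x_{k+1}\|^2-\delta',
\qquad\delta':=\delta+2R\sqrt{2\lambda\delta}.
\]
Take $v=(1-\theta_k)x_k+\theta_kx^*$. Then $v-w=\theta_k(x^*-z_k)$ and
$v-x_{k+1}=\theta_k(x^*-z_{k+1})$. By convexity of $F$,
\[
F(x_{k+1})-F^*+\frac{\lambda\theta_k^2}2\|x^*-z_{k+1}\|^2
\le(1-\theta_k)(F(x_k)-F^*)+\frac{\lambda\theta_k^2}2\|x^*-z_k\|^2+\delta' .
\]
Divide by $\theta_k^2$ and sum, using $\theta_0=1$ and
$(1-\theta_k)/\theta_k^2\le1/\theta_{k-1}^2$. This yields
\[
F(x_T)-F^*\le\frac{2\lambda R^2}{(T+1)^2}+T\delta'\le\frac\epsilon2+T\delta' .
\]

From $\lambda\lesssim LH^{3/2}$ we get $T\lesssim H^{3/4}e^{\chi/2}$ and
$\delta'/\epsilon\lesssim2^{-H/2}H^{3/2}e^\chi$. A sufficiently large $K_4$
therefore ensures that $H\ge\log_2(2n)$, $T\delta'\le\epsilon/2$ and
$64HT2^{-H}\le\beta$. Finally, the algorithm makes
$64HT(1+N(H+1))\lesssim H^3T$ calls, and
$T\lesssim1+H^{3/4}\sqrt{LR^2/\epsilon}$.
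\end{proof}

For fixed $p$ and $\Delta$ the bound is optimal up to logarithms. Already for
$g=0$, randomized algorithms need $\Omega(\sqrt{LR^2/\epsilon})$ gradients in a
dimension polynomial in $LR^2/\epsilon$ \cite{WS}. Restarting gives a linear
rate under a growth condition.

\begin{coro}
Suppose in addition that
$F(x)-F^*\ge\frac\mu2\operatorname{dist}(x,\mathcal X^*)^2$ on $C$, where
$\mathcal X^*$ is the solution set and $\mu>0$ is known. Then
$\widetilde{\mathcal O}(1+\sqrt{L/\mu})$ calls give accuracy $\epsilon$ with
probability at least $1-\beta$.
\end{coro}

\begin{proof}
In stage $j=0,1,\dots$, apply Theorem~\ref{thm:main} from the previous output,
with radius $R_j=2^{-j}R$ and accuracy $\mu R_j^2/8$. On success, the new output
lies within $R_{j+1}$ of $\mathcal X^*$. All starting points lie within $2R$ of
$x_0$, so $G+2LR$ can serve in place of $G$. Divide the failure probability
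equally among the $\mathcal O(\log(2+\mu R^2/\epsilon))$ stages.
\end{proof}

\begin{remark}[Computation]
Theorem~\ref{thm:main} counts oracle calls. Step \eqref{eq:step} is a constrained
proximal step for the explicit function $\hat g$. For a fixed $\hat\cA$,
condition \eqref{eq:fit} is a linear feasibility problem in the vectors
$\hat b_s$ and the values of the nondecreasing functions $\hat\psi_a'$. One
linear program thus suffices if an admissible superset of $\cA$ is known. In
general one may have to enumerate the admissible sets.

For the unknown graph of Example~\ref{ex:tv}, polynomially many linear programs
suffice. For each $i$, find a set $N_i$ of fewer than $\Delta$ neighbors with
which the $i$-th row of \eqref{eq:fit} is solvable. The proof of
Lemma~\ref{lem:probe} gives \eqref{eq:lattice} for this row. Suppose that a true
edge $a=\pm(e_i-e_j)$ has $j\notin N_i$. Compare two points that differ only in
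$z_j$, with $z_i=\pm W$ and $z_j\in\{z_i,-z_i\}$. This shows that
$|u_a|\le8\tau s$ on $[-2Ws,2Ws]$, which contains all arguments probed at scale
$s$. Hence \eqref{eq:fit} is solvable on the graph
$\{ij:j\in N_i,\ i\in N_j\}$ with $(1+8\Delta)\tau$ in place of $\tau$. This only
enlarges $K_2$.
\end{remark}

\section{A Lower Bound for General Sparse Sums}\label{sec:lower}

One might expect Theorem~\ref{thm:main} to hold whenever each term of $g$
involves few variables and each variable occurs in few terms. The following
result rules this out, even for $f=0$, $C=\RR^n$ and a stronger oracle. In one
\emph{round}, the algorithm chooses a separate point for every term, and receives
the value and the subdifferential of that term there. The notation of this
section is independent of the preceding ones.

\begin{thm}\label{thm:lower}
There is an absolute constant $\kappa$ with the following property. For every
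integer $T\ge2$ there is a finite family of functions $F$ on $\RR^n$, with
$n\le T^\kappa$, such that:
\begin{enumerate}
\item[(a)] Each $F$ is a sum of convex $T^\kappa$-Lipschitz terms in at most five
variables. Each variable occurs in at most four terms, and this pattern is the
same throughout the family.
\item[(b)] Each $F$ has a minimizer of norm at most $T^\kappa$.
\item[(c)] Every randomized algorithm that uses fewer than $T$ rounds fails to
reach accuracy $1/8$ with probability at least $2/3$ on some member of the
family.
\end{enumerate}
\end{thm}

\begin{proof}
We hide a sequence of states so that each one can be found only after its
predecessor. The difficulty is that an algorithm can mix states to relax the
terms that link them. We prevent this by repeating each link under many hash
functions.

\emph{States.} Let $b=192T^3$, $\Theta=\{1,\dots,b\}^3$ and $I=48Tb^2$. Choose a
prime $\pi\in(b^3,2b^3]$ and an injection $\iota:\Theta\to\ZZ_\pi$. A state is a
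pair $\omega=(\theta(\omega),z(\omega))$ in $\Omega=\Theta\times\ZZ_\pi$. For
$1\le i\le I$ put
\[
h_i(\omega)=z(\omega)+i\,\iota(\theta(\omega))\in\ZZ_\pi .
\]
Since $I<\pi$, two distinct states have the same hash for at most one $i$. If
$\omega$ is uniform, then $\theta(\omega)$ is independent of $h_i(\omega)$ for
each $i$.

\emph{Terms.} Take variables $y_{r,\omega}$ for $0\le r\le T$ and
$\omega\in\Omega$. Let $\mathcal Y$ be the set on which every $y_r$ is a
probability vector. For each index $c=(r,i,e,\omega')$, with $r<T$, $i\le I$,
$e\in\ZZ_\pi$ and $\omega'\in\Omega$, and for each $\theta\in\Theta$, define
\[
l_{c,\theta}=\sum_{\omega:\,h_i(\omega)=e}
\big(1-2\|\theta-\theta(\omega)\|^2\big)y_{r,\omega}-y_{r+1,\omega'} .
\]
Expanding the square, we regard $l_{c,\theta}$ as a linear function of the five
integer linear forms
\[
v_c=\Big(\sum y_{r,\omega},\ \ \sum\theta(\omega)y_{r,\omega},\ \
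2\sum\|\theta(\omega)\|^2y_{r,\omega}+y_{r+1,\omega'}\Big),
\]
where the sums run over $h_i(\omega)=e$. Define the convex mask
\[
m_c=\max\Big\{0,\ \max_{\theta\ne\theta'}\tfrac12(l_{c,\theta}+l_{c,\theta'})\Big\}.
\]
At any $v_c\in\RR^5$, at most one $\theta$ satisfies $l_{c,\theta}>m_c$.

Fix $\omega_0$, and draw $\omega_1,\dots,\omega_T$ independently and uniformly.
For the indices $c=c(r,i):=(r,i,h_i(\omega_r),\omega_{r+1})$, set
\[
g_c=\max\Big\{m_c,\ l_{c,\theta(\omega_r)}-\frac1{8T}\Big\}.
\]
For all other indices set $g_c=m_c$. Let
$E(y)=|1-y_{0,\omega_0}|+\sum_cg_c\ge0$.

\emph{Approximate minimizers reveal $\omega_T$.} Suppose first that each $y_r$ is
the point mass at $\omega_r$. For an index $c$ with $e\ne h_i(\omega_r)$, all the
$l_{c,\theta}$ are nonpositive. For the remaining indices,
$l_{c,\theta(\omega_r)}\le1$ and every other $l_{c,\theta}$ is at most $-1$. So
all masks vanish. Also $l_{c(r,i),\theta(\omega_r)}=0$, and hence $E(y)=0$.

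Now let $y\in\mathcal Y$ be arbitrary. A state $\omega\ne\omega_r$ shares its
hash with $\omega_r$ for at most one $i$, and its coefficient is then at least
$-6b^2$. Therefore
\[
\frac1I\sum_ig_{c(r,i)}\ge y_{r,\omega_r}-y_{r+1,\omega_{r+1}}
-\frac{6b^2}I-\frac1{8T}
=y_{r,\omega_r}-y_{r+1,\omega_{r+1}}-\frac1{4T}.
\]
Summing over $r$ gives
\begin{equation}\label{eq:reveal}
y_{T,\omega_T}\ge\tfrac34-E(y)\qquad(y\in\mathcal Y).
\end{equation}

\emph{A sparse unconstrained form.} The $\ell_1$ distance from $y$ to
$\mathcal Y$ is at most
\[
\sum_r\Big(2\sum_\omega(-y_{r,\omega})_+
+\Big|\sum_\omega y_{r,\omega}-1\Big|\Big).
\]
Add this penalty to $E$, weighted by a bound on the $\ell_1$-Lipschitz constant
of $E$ that is valid for all choices of the states. The result has the form
$\Psi(y,Ay)$. Here the fixed integer matrix $A$ lists the forms $v_c$ and the
sums $\sum_\omega y_{r,\omega}$, and each term of $\Psi$ has at most five
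arguments.

Let $S=\sum_{j,k}|A_{jk}|$. We compute $Ay$ with auxiliary variables. Copy the
$k$-th entry of $y$ along a binary tree with $\sum_j|A_{jk}|$ leaves. For each
row of $A$, add the corresponding leaves, with signs, along another binary tree.
Each auxiliary variable has a defining equation in at most three variables, and
it reaches the outputs along at most $S$ paths. The $\ell_1$ error in the outputs
is thus at most $S$ times the sum of the absolute residuals of the equations.

Define $F(x)$ as $\Psi$, evaluated at $y$ and the output variables, plus the
absolute residuals, each weighted by $S$ times a uniform $\ell_1$-Lipschitz bound
for $\Psi$. Then $\min F=0$ and $F(x)\ge E(\bar y)$, where $\bar y$ is an
$\ell_1$-nearest point of $\mathcal Y$ to $y$, chosen by a fixed rule. All sizes
and weights are polynomial in $T$, which gives (a) and (b). By
\eqref{eq:reveal}, if $F(x)\le1/8$, then $\omega_T$ is the position of the
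largest entry of $\bar y_T$.

\emph{One state per round.} By averaging, it suffices to consider a deterministic
algorithm with $T-1$ rounds and the random instance above. Let $F^{(k)}$ be
obtained from $F$ by replacing $g_{c(r,i)}$ with $m_{c(r,i)}$ for all $r\ge k$.
It depends only on $\omega_1,\dots,\omega_k$. Simulate the algorithm, answering
round $k$ with $F^{(k)}$. The points chosen in round $k$ then depend only on
$\omega_1,\dots,\omega_{k-1}$.

For $r\ge k\ge1$, the label $\theta(\omega_r)$ is uniform and independent of the
pair consisting of these points and the index $c(r,i)$. Hence
$l_{c(r,i),\theta(\omega_r)}>m_{c(r,i)}$ holds at the chosen point with
probability at most $b^{-3}$. The probability that this happens for some
$(k,r,i)$ is at most $T^2I/b^3=1/4$.

If it never happens, the offset $1/(8T)$ makes every term of $F$ agree with the
corresponding term of $F^{(k)}$ near the point chosen in round $k$. The true run
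then equals the simulated run. The simulated output is independent of
$\omega_T$. The probability of success is therefore at most
$1/4+1/|\Omega|<1/3$.
\end{proof}

On these instances the logarithm $\chi$ of Theorem~\ref{thm:main} is
$\mathcal O(\log T)$ for a constant failure probability. That theorem would give
$\mathcal O(\log^3T)$ calls, whereas $T\ge n^{1/\kappa}$ are necessary.

\section{Conclusion}\label{sec:end}

The proximal point view of PGA moves the regularizer into the kernel, where it
can be learned approximately. For sums of convex functions of sparse, small
integer linear forms, this gives the accelerated proximal gradient rate, up to
logarithms, from subgradients of the objective alone. For arbitrary terms in five
variables no such result is possible.

Our constants grow rapidly with $p$ and $\Delta$, and the probes leave the
feasible set. We do not know whether the upper bound extends to real coefficient
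vectors, to general terms in two to four variables such as isotropic total
variation, or to a loss that is only smooth relative to a non-Euclidean kernel.

\end{document}
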